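# Concentrating Mann averages do not improve the worst-case order of extrapolated parallel projections

Claude

*Autonomous unpublished manuscript*

Mann averaging with a concentrating matrix was proposed by Combettes and Pennanen as a remedy for the zig-zagging of the extrapolated parallel projection method. It is shown that, with fixed projection weights and relaxations bounded away from 0 and 2, no such matrix improves the worst-case order of the method. For every concentrating matrix, every such relaxation sequence, and every horizon $N$, two polyhedra are constructed on which the relative residual is at least a constant times $N^{-1/2}$ throughout the convex hull of the first $N$ iterates. A matching upper bound is given. On linearly regular problems with constant $\kappa$, halving the error therefore takes of the order of $\kappa^2$ iterations in the worst case, as it does without averaging. The constants depend on the matrix, the weights, and the relaxation bounds.

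## 1. INTRODUCTION

Let $(S_i)_{i\in I}$ be a finite family of at least two closed convex subsets of a real Hilbert space $\mathcal H$, with projectors $(P_i)_{i\in I}$ and intersection $S\neq\varnothing$. Fix weights $\omega_i>0$ with sum 1, set $\omega=\min_{i\in I}\omega_i$, and define

$$Tx=x+L(x)\Big(\sum_{i\in I}\omega_iP_ix-x\Big),\quad\text{where}\quad L(x)=\frac{\sum_{i\in I}\omega_i\|P_ix-x\|^2}{\|\sum_{i\in I}\omega_iP_ix-x\|^2}\tag{1}$$

if $x\notin S$, and $L=1$ on $S$. Iterating $T$ gives Pierra's extrapolated parallel projection method [15]. Its steps can be long, but its orbits sometimes zig-zag [3, 15]. Combettes and Pennanen [6, Sec. 4.1] introduced a mean version which, with fixed weights and exact computations, reads

$$(\forall n\in\mathbb N)\quad x_{n+1}=\overline x_n+\lambda_n(T\overline x_n-\overline x_n),\quad\text{where}\quad\overline x_n=\sum_{j=0}^n\alpha_{n,j}x_j.\tag{2}$$

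Here $A=[\alpha_{n,j}]$ is lower triangular and row stochastic, and a bar always denotes averaging by $A$. The matrix is *concentrating* [6, Def. 2.1] if every nonnegative sequence satisfying $\xi_{n+1}\le\overline\xi_n+\varepsilon_n$, with $\varepsilon_n\ge0$ summable, converges. If $A$ is concentrating and $(\lambda_n)_{n\ge0}$ lies in $[\delta,2-\delta]$ for some $\delta>0$, then (2) converges weakly to a point in $S$ [6, Coro. 4.1]. Concentrating arrays were used further in [4, 5].

It is argued in [6] that averaging counteracts zig-zagging. On the classical example the effect is striking.

**EXAMPLE 1.1.** Take $\vartheta\in\,]0,\pi/4[$, the two half-planes $\{(u,t)\mid u\sin\vartheta\le\pm t\cos\vartheta\}$, equal weights, $\lambda_n\equiv1$, and $x_0=(\cos\vartheta,\sin\vartheta)$. If $A$ is the identity, the orbit alternates between the boundary lines and its distance to $S$ is $d_S(x_n)=(\cos2\vartheta)^n$. Now change one row, so that $\overline x_1=(x_0+x_1)/2=(\cos^3\vartheta,\sin^3\vartheta)$. Then $x_2$ is the projection of $\overline x_1$ onto $\{x_0\}^\perp$, whence $d_S(x_2)\le\|x_2\|=(\sin4\vartheta)/4$.

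To ask whether such a gain can be guaranteed, define the residual $\Delta=\max_{i\in I}d_{S_i}$, and call the family *$\kappa$-regular* if $d_S\le\kappa\Delta$ (linear regularity [2]). Algorithm (2) takes gradient steps of Polyak's type [16] on

$$\Phi=\frac12\sum_{i\in I}\omega_id_{S_i}^2.\tag{3}$$

Nesterov's method [14], applied to $\Phi$, uses the same projections and reaches a residual $O(d_S(x_0)/N)$ in $N$ steps. It thus halves $d_S$ in $O(\kappa)$ steps. Our purpose is to prove that, for **every** concentrating matrix and all relaxations in $[\delta,2-\delta]$, the worst-case orders for (2) are $N^{-1/2}$ and $\kappa^2$. The memory may be unbounded and nonstationary, and the diagonal of $A$ may vanish.

The closest earlier result known to us is due to He, Gao, Jiang, Udell, and Zhang [10, Thms. 3.1 and 3.2]. They show that Polyak's step with a constant scaling and no memory does not accelerate, by exhibiting a planar quadratic on which its orbit alternates between two rays. Example 1.1 shows how a single average can destroy an orbit of this kind. Other negative results concern averaging the output of gradient descent [12], predetermined step sizes [11], and the constant-parameter heavy-ball method [9]. In all three, the step sizes do not depend on the iterates. The lower bounds of [8] for general Mann arrays concern nonexpansive operators in normed spaces.

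We borrow two general ideas: building an instance while the algorithm runs [13], and recovering it from finitely many interpolation inequalities [17]. In view of Nesterov's method, however, the obstruction here is not a lack of information. The instance must keep the factors $L(\overline x_n)$ bounded, even when different rows produce almost the same average and when a row is spread over many iterates.

Section 2 derives the properties of concentrating matrices that make this possible. The lower bound is proved in Section 3. Section 4 gives the matching upper bound and further consequences.

## 2. THE CHAIN OF AN AVERAGING MATRIX

Random walks have long been used to study Krasnosel'skiĭ–Mann iterations [1, 7]. We use the Markov chain on $\mathbb N$ which moves from $k\ge1$ to $j<k$ with probability $\alpha_{k-1,j}$ and stops at 0. Let $\mathsf P_n$ be its law when started at $n$, and let $Z$ be the set of visited states, including the initial one. Set $G(n,k)=\mathsf P_n(k\in Z)$. Then

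$$G(n+1,k)=1_{\{k=n+1\}}+\sum_{j=0}^n\alpha_{n,j}G(j,k).\tag{4}$$

**DEFINITION 2.1.** *Let $c\in\,]0,1]$. The matrix $A$ is $c$-covering if, for every $N$, there is an initial distribution on $\{0,\dots,N\}$ under which $\mathsf P(k\in Z)\ge c$ for every $k\in\{0,\dots,N\}$.*

**LEMMA 2.2.** *Every concentrating matrix is $c$-covering for some $c>0$.*

*Proof.* By (4) and the concentrating property, $g(k)=\lim_nG(n,k)$ exists for every $k$. Suppose that $\underline{\lim}\,g(k)=0$. Then we can choose $k_1<n_1<k_2<n_2<\cdots$ such that $g(k_i)<2^{-i-1}$ and $\sum_{l\le i}G(n_i,k_l)\le1/2$. Let $\xi_n$ be the $\mathsf P_n$-probability of avoiding all the states $k_i$. Then $\xi_{n+1}\le\overline\xi_n$, while $\xi_{k_i}=0$ and $\xi_{n_i}\ge1/2$. This contradicts the concentrating property.

Hence there are $k_0\ge1$ and $c_0>0$ such that $g(k)>c_0$ for $k\ge k_0$. Given $N$, take $n$ such that $G(n,k)\ge c_0$ for $k_0\le k\le N$. Start the chain at $n$ with probability $1/2$, and at each $k<k_0$ with probability $1/(2k_0)$. The law of its first state in $\{0,\dots,N\}$ has the required property with $c=\min\{c_0,1/k_0\}/2$. ∎

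**LEMMA 2.3.** *Let $A$ be $c$-covering, and let $\xi_0,\dots,\xi_N\ge0$ satisfy $\xi_k\le\overline\xi_{k-1}$ for $1\le k\le N$. Then $\sum_{k=1}^N(\overline\xi_{k-1}-\xi_k)\le\xi_0/c$.*

*Proof.* Induction with (4) gives $\xi_n=\xi_0-\sum_{k=1}^NG(n,k)(\overline\xi_{k-1}-\xi_k)$ for $n\le N$. Average over the initial distribution of Definition 2.1. ∎

For $Q\subset\mathbb N$ containing 0 and for $n\ge1$, let $\nu_n^Q$ be the law under $\mathsf P_n$ of the first state of $Q$ reached after leaving $n$. The next lemma says that diffuse averages can be nested only to a bounded depth.

**LEMMA 2.4.** *Let $A$ be $c$-covering and set*

$$R=\lceil2/c\rceil,\qquad\beta=\frac1{4R^2},\qquad\gamma=\frac{c\beta^R}{4R^3}.\tag{5}$$

*Let $\{0,\dots,N\}\supset Q_1\supset\cdots\supset Q_R\ni0$, and suppose that*

$$(\forall r\in\{1,\dots,R-1\})(\forall n\in Q_{r+1}\smallsetminus\{0\})\quad\max_k\nu_n^{Q_r}(k)\le\gamma.\tag{6}$$

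*Then $Q_R=\{0\}$.*

*Proof.* Suppose that $n_R\in Q_R\smallsetminus\{0\}$. We draw random states $n_{R-1}>\cdots>n_1$ as follows. Given $n_{r+1}\in Q_{r+1}\smallsetminus\{0\}$, write $\nu=\nu_{n_{r+1}}^{Q_r}$. Let $B_r=Q_r\cap[m,n_{r+1}[$, where $m$ is the largest integer for which $\nu(B_r)\ge\beta$. By (6),

$$\mathsf P_{n_{r+1}}(Z\cap B_r\ne\varnothing)=\nu(B_r)\le2\beta<1.\tag{7}$$

In particular, $0\notin B_r$. Draw $n_r$ from $\nu$ conditioned on $B_r$.

Fix $r<R$, condition on $n_R,\dots,n_{r+1}$, and set $v_i(k)=\mathsf P_k(\operatorname{card}(Z\cap B_r)<i)$. On any trajectory, fewer than $R$ states $k\in Z\cap B_r$ satisfy $\operatorname{card}(Z\cap B_r\cap[0,k])<R$. Taking expectations under the distribution of Definition 2.1 and using the Markov property, we get $c\sum_{k\in B_r}v_R(k)\le R$. Each value of $n_r$ has probability at most $\gamma/\beta$. Therefore

$$\mathsf E\,v_R(n_r)\le\frac{\gamma R}{c\beta}.$$

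Now let $j<r$. Since $B_r\subset Q_j$, the chain started at $n_{j+1}$ can visit $B_r$ only at its initial state before it next reaches $Q_j$. Hence $\sum_k\nu_{n_{j+1}}^{Q_j}(k)v_{i-1}(k)\le v_i(n_{j+1})$, and so

$$\mathsf E\big[v_{i-1}(n_j)\mid n_R,\dots,n_{j+1}\big]\le v_i(n_{j+1})/\beta.$$

Iterating, and using that $v_i$ increases with $i$, we obtain $\mathsf E\,v_1(n_j)\le\gamma R/(c\beta^R)=1/(4R^2)$ for every $j\le r$.

There are fewer than $R^2$ pairs $(j,r)$. Thus, for some outcome of the draws,

$$\mathsf P_{n_j}(Z\cap B_r\ne\varnothing)\ge1/2\quad\text{whenever }1\le j\le r<R.$$

By (7) and the Markov property, $G(n_{r+1},n_j)\le4\beta=R^{-2}$ for these pairs. Under the distribution of Definition 2.1, the $R$ events $\{n_j\in Z\}$ then have probability at least $c$, and their pairwise intersections have probability at most $R^{-2}$. Bonferroni's inequality yields $1\ge Rc-1/2\ge3/2$, a contradiction. ∎

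## 3. THE LOWER BOUND

In this section $A$ is $c$-covering, $N\ge1$, and $(\lambda_n)_{n\ge0}$ lies in $[\delta,2]$, where $\delta\in\,]0,1]$. With $R$ and $\gamma$ as in (5), set

$$\tau=\frac\delta{16},\quad\varepsilon=\Big(\frac{\gamma\tau}4\Big)^2,\quad M=\Big\lceil\frac2{c\varepsilon\tau}\Big\rceil,\quad\rho=\frac\varepsilon M,\quad\eta=\frac{\varepsilon^R\rho^2}{25},\quad\sigma=\frac{\eta\,4^{-M}}2.\tag{8}$$

These constants depend only on $c$ and $\delta$, and they satisfy $\eta<\rho\le\varepsilon/2<10^{-4}$. The only constant that depends on the horizon is $\theta=1/(5\sqrt N)$.

We first construct the orbit, as a sequence of Polyak steps on auxiliary convex functions $f_j$, and then fit the sets to it. A coordinate $u$ carries the error and decreases slowly. A step on $f_j$ leaves a permanent mark $z_j$ and fading traces $s_j^q$, which serve to tell later averages apart. When averaging has diluted the traces at one level $q$, a deeper level takes over. Lemma 2.4 will bound the number of levels needed.

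### 3.1. Auxiliary functions

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^{N+1}$ and $e_0,\dots,e_N$ its canonical basis. Let $E$ be the Euclidean space of points $x=(u,z,s^1,\dots,s^R)$, with $u\in\mathbb R$ and $z,s^q\in\mathbb R^{N+1}$, normed by

$$\|x\|^2=u^2+|z|^2+\sum_{q=1}^R\varepsilon^q|s^q|^2.$$

Gradients refer to this norm. Let $\mathcal D\subset E$ be the convex set on which every $z_i$ lies in $[0,3]$ and every $s^q$ has nonnegative entries with sum at most 1.

For $s,p\in\mathbb R_+^{N+1}$, let $\widehat p$ be the vector with entries $p_i1_{\{p_i>\varepsilon\}}$, and set

$$\chi(s)=\sum_i(s_i^2-\varepsilon^2)_+,\qquad\chi_p(s)=\sum_{p_i>\varepsilon}(2p_is_i-p_i^2-\varepsilon^2).$$

Then

$$\chi(s)-\chi_p(s)=\sum_{p_i>\varepsilon}\big((s_i-p_i)^2+(\varepsilon^2-s_i^2)_+\big)+\sum_{p_i\le\varepsilon}(s_i^2-\varepsilon^2)_+.\tag{9}$$

This is nonnegative and vanishes at $s=p$. On $\mathcal D$, define

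$$\varphi_r=\sum_{q=1}^r\varepsilon^q\big(|s^q|^2+\chi(s^q)\big)+\varepsilon^r\big(\chi(s^r)-8\varepsilon\big),\qquad\varphi=\max_{1\le r\le R}\varphi_r,$$

$$U=\theta u+\sqrt{144+\varphi}-12.$$

Since $0\le\chi(s^q)\le|s^q|^2\le1$, we have $|\varphi|\le4\varepsilon$ and $|U-\theta u|\le\varepsilon$. For the same reason,

$$q<r\quad\Rightarrow\quad\big|\varphi_r-\varphi_q-\varepsilon^q\big(8\varepsilon-\chi(s^q)\big)\big|\le4\varepsilon^{q+1}.\tag{10}$$

Let $j\in\{1,\dots,N\}$, and suppose given a point $y_j\in\mathcal D$ at which $z_j=s_j^1=\cdots=s_j^R=0$. Choose a *level* $r_j$ such that $\varphi_{r_j}(y_j)=\varphi(y_j)$, and set $p^{j,q}=s^q(y_j)$. Put $w_{j,q}=1$ for $q<r_j$ and $w_{j,r_j}=2$. Define on $E$

$$\psi_j=\Big((z_j-\zeta_j)^2+\sum_{q=1}^{r_j}\varepsilon^q\big|s^q+w_{j,q}\widehat p^{\,j,q}-e_j\big|^2\Big)^{1/2},\qquad f_j=\theta u+\psi_j-12,\tag{11}$$

where $\zeta_j>0$ is determined by $f_j(y_j)=U(y_j)$. At $y_j$ the sum in (11) is at most $17\varepsilon$, so $\zeta_j$ exists and lies in $[11,13]$.

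The function $\psi_j$ is the distance to an affine subspace parallel to the $u$-axis. Hence $f_j$ is convex, and $\|\nabla f_j\|^2=1+\theta^2$ wherever $\psi_j>0$. We call $j$ *tight at* $x\in\mathcal D$ if $f_j(x)\ge U(x)-\eta$.

**LEMMA 3.1.** *We have $f_j\le U$ on $\mathcal D$. If $r_j<R$, some entry of $p^{j,r_j}$ is at least $4\varepsilon$. If $j$ is tight at $x=(u,z,s^1,\dots,s^R)\in\mathcal D$, then:*

(i) *$z_j\le1/5$ and $\psi_j(x)\in[11,13]$.*

(ii) *For $q\le r_j$, we have $\widehat p^{\,j,q}\le2s^q$ entrywise, and $|\max\{s_i^q,\varepsilon\}-\max\{p_i^{j,q},\varepsilon\}|\le\rho$ for every $i$.*

(iii) *For $q<r_j$, every entry of $s^q$ is at most $\gamma\tau$.*

*Proof.* On $\mathcal D$,

$$144+\varphi-\psi_j^2=(\varphi-\varphi_{r_j})+z_j(2\zeta_j-z_j)+\sum_{q=1}^{r_j}\varepsilon^q\Big(w_{j,q}(\chi-\chi_{p^{j,q}})(s^q)+2s_j^q\Big).\tag{12}$$

Indeed, expanding the squares shows that the two sides differ by a constant, and both vanish at $y_j$. Every term on the right is nonnegative, whence $f_j\le U$.

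If $r_j<R$, then $\varphi_{r_j+1}(y_j)\le\varphi_{r_j}(y_j)$. With $p=p^{j,r_j}$, (10) gives $4\varepsilon\le\chi(p)\le|p|^2\le\max_ip_i$.

Now let $j$ be tight at $x$. Then $\psi_j(x)$ is within $\eta$ of $\sqrt{144+\varphi(x)}$, and the left side of (12) is at most $25\eta=\varepsilon^R\rho^2$. So is each term on the right. Since $2\zeta_j-z_j\ge19$, (i) follows.

Next, $(\chi-\chi_{p^{j,q}})(s^q)\le\rho^2$ for $q\le r_j$. By (9), $|s_i^q-p_i^{j,q}|\le\rho$ if $p_i^{j,q}>\varepsilon$, and $s_i^q\le\varepsilon+\rho$ otherwise. As $\rho\le\varepsilon/2$, this proves (ii).

Finally, for $q<r_j$, (10) gives $-\varepsilon^R\rho^2\le\varphi_{r_j}-\varphi_q\le\varepsilon^q(12\varepsilon-\chi(s^q))$. Thus $\chi(s^q)\le13\varepsilon$, and $(s_i^q)^2\le16\varepsilon=(\gamma\tau)^2$. ∎

### 3.2. The orbit

Set $x_0=(1/\theta,0,e_0,\dots,e_0)$. For $k=1,\dots,N$, perform the following *step $k$*.

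(a) Set $y_k=\overline x_{k-1}$ and define $f_k$ by (11).

(b) For $1\le i\le N$, set $m_i^k=1+\eta\sum_{l<k,\ j(l)=i}4^{-t(l)}$. Choose $j(k)\in\{1,\dots,k\}$ maximizing $j\mapsto m_j^kf_j(y_k)$.

(c) Set $t(k)=1+\max\{t(l)\mid1\le l<k,\ j(k)\text{ is tight at }y_l\}$, where $\max\varnothing=0$.

(d) With $j=j(k)$, set $x_k=y_k-\lambda_{k-1}f_j(y_k)\nabla f_j(y_k)/(1+\theta^2)$.

Each use of a function thus increases its multiplier slightly. This will break ties without disturbing earlier steps, because a Polyak step is unchanged when the function is multiplied by a positive constant.

**LEMMA 3.2.** *The construction is well defined and all multipliers lie in $[1,1+\eta/3]$. For $1\le k\le N$:*

(i) *$x_k\in\mathcal D$, its coordinates $z_i$ and $s_i^q$ vanish for $i>k$, and $1-k/(10N)\le\theta u(x_k)\le1$.*

(ii) *The index $j=j(k)$ is tight at $y_k$, and $0.89\le f_j(y_k)\le U(y_k)\le1.01$.*

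(iii) *For some $\tau_k\in[\tau,1/5]$, the passage from $y_k$ to $x_k$ changes, apart from $u$, only the coordinates*

$$z_j\mapsto z_j+\tau_k(\zeta_j-z_j),\qquad s^q\mapsto(1-\tau_k)s^q-\tau_kw_{j,q}\widehat p^{\,j,q}+\tau_ke_j\quad(q\le r_j).\tag{13}$$

*Moreover, $s_j^q(x_k)\ge\tau$ for $q\le r_j$.*

*Proof.* We use induction, noting that $x_0$ satisfies (i). By (i) for the earlier iterates, $f_k$ can be defined at $y_k$, and $0.9\le\theta u(y_k)\le1$.

An index is tight wherever it has been used. By (c), the integers $t(l)$ therefore increase strictly along the uses of any one index. Hence $m_i^k\le1+\eta/3$.

Since $m_k^kf_k(y_k)=U(y_k)$, the index $j=j(k)$ satisfies

$$f_j(y_k)\ge U(y_k)/(1+\eta/3)\ge U(y_k)-\eta.$$

This proves (ii). Differentiating (11) gives (13) with

$$\tau_k=\frac{\lambda_{k-1}f_j(y_k)}{(1+\theta^2)\psi_j(y_k)},$$

and $\tau_k\in[\tau,1/5]$ by (ii) and Lemma 3.1(i).

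For $q\le r_j$, Lemma 3.1(ii) yields $s^q(x_k)\ge(1-5\tau_k)s^q(y_k)+\tau_ke_j\ge\tau e_j$. By (13), the entries of $s^q(x_k)$ have sum at most 1, and $0\le z_j(x_k)\le14/5$. No coordinate of index greater than $k$ is changed. Finally, $\theta u$ decreases by at most $2.02\,\theta^2<1/(10N)$. ∎

The covering property enters in the next lemma.

**LEMMA 3.3.** *For $1\le k\le N$, we have $r_{j(k)}<R$ and $t(k)\le M$.*

*Proof.* Set $Q_r=\{0\}\cup\{k\mid r_{j(k)}\ge r\}$. If $k\notin Q_r$, then $s^r(x_k)=s^r(y_k)$. Induction on $n$ therefore gives

$$s^r(y_n)=\sum_{k\in Q_r}\nu_n^{Q_r}(k)\,s^r(x_k).$$

Each vector $s^r(x_k)$ in this sum is nonnegative and has an entry at least $\tau$. If $n\in Q_{r+1}\smallsetminus\{0\}$, the entries of $s^r(y_n)$ are at most $\gamma\tau$ by Lemma 3.1(iii). Hence (6) holds, and Lemma 2.4 gives $Q_R=\{0\}$. This is the first assertion.

Suppose that $t(k)>M$. By (c), there are steps $k_0<\cdots<k_M=k$ such that, for $1\le l\le M$, both $j(k_{l-1})$ and $j(k_l)$ are tight at $y_{k_{l-1}}$. Let $r$ be the smallest level of the indices $j(k_0),\dots,j(k_M)$. Since $r<R$, Lemma 3.1 provides $i$ such that $p_i^{j(k_l),r}\ge4\varepsilon$ for some $l$. By Lemma 3.1(ii), consecutive numbers $\max\{p_i^{j(k_l),r},\varepsilon\}$ differ by at most $2\rho$. As $2M\rho=2\varepsilon$,

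$$(\forall l\in\{0,\dots,M\})\quad\widehat p_i^{\,j(k_l),r}\ge2\varepsilon.\tag{14}$$

Consider the affine function $\xi=3-z_i+s_i^r$. It is nonnegative on $\mathcal D$, and $\xi(x_0)\le4$. The term $\tau_ke_j$ in (13) affects $s_i^r$ only if $j=i$, and in that case $z_i$ increases by at least $\tau_k$. Hence $\xi(x_n)\le\xi(y_n)$ at every step $n$. By (14), the decrease is at least $2\varepsilon\tau$ at each step $k_l$. Lemma 2.3 gives $2\varepsilon\tau(M+1)\le4/c$, which contradicts (8). ∎

Let $m_i=m_i^{N+1}$ be the final multipliers. For $1\le k\le N$, let $\ell_k$ be the affine function tangent to $m_{j(k)}f_{j(k)}$ at $y_k$, and put $h_k=\ell_k(y_k)$. Set $\ell_0=\theta u-1/4$, and $g_l=\nabla\ell_l$ for $0\le l\le N$. Lemmas 3.1 and 3.2 show that

$$x_k=y_k-\lambda_{k-1}\frac{h_k}{\|g_k\|^2}g_k,\qquad0<h_k\le2,\qquad\|g_k\|\ge1\qquad(1\le k\le N)\tag{15}$$

and

$$\|g_l\|\le2,\qquad\partial\ell_l/\partial u\ge\theta,\qquad\ell_l(x_0)\le1.1\qquad(0\le l\le N).\tag{16}$$

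**LEMMA 3.4.** *For $1\le k\le N$ and $0\le l\le N$, one of the following holds:*

(i) *$h_k-\ell_l(y_k)\ge\sigma$.*

(ii) *$\|g_k\|=\|g_l\|$ and $h_k-\ell_l(y_k)\ge\|g_k-g_l\|^2$.*

*Proof.* Write $j=j(k)$, $V=m_j^kf_j(y_k)$, and $b=\eta4^{-t(k)}$. Then $V\ge U(y_k)$ and $h_k\ge V+0.89\,b$. By Lemma 3.3, $b\ge2\sigma$. If $l=0$, then $h_k-\ell_0(y_k)\ge1/4-\varepsilon$, and (i) holds.

Suppose that $l\ge1$ and $i=j(l)\ne j$. By convexity, $\ell_l\le m_if_i$. Moreover, $m_i^kf_i(y_k)\le V$. This follows from (b) if $i\le k$, and from $m_i^k=1$ and $f_i\le U$ if $i>k$.

If $i$ is tight at $y_k$, then its uses after step $k$ have distinct values of $t$, all greater than $t(k)$. Thus $m_i-m_i^k\le b/3$, and $m_if_i(y_k)\le V+0.34\,b$. If $i$ is not tight at $y_k$, then $m_if_i(y_k)\le(1+\eta/3)(U(y_k)-\eta)\le V$. In both cases $h_k-\ell_l(y_k)\ge b/2$, and (i) holds.

Finally, suppose that $j(l)=j$. Then $\|g_k\|=\|g_l\|=m_j\sqrt{1+\theta^2}$. Since $\psi_j$ is the distance to an affine subspace,

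$$h_k-\ell_l(y_k)=m_j\psi_j(y_k)\big(1-\langle\nabla\psi_j(y_k)\mid\nabla\psi_j(y_l)\rangle\big)=\frac{\psi_j(y_k)}{2m_j}\|g_k-g_l\|^2.$$

As $\psi_j(y_k)\ge11$, (ii) holds. ∎

### 3.3. The sets

We can now realize the orbit by projections.

**THEOREM 3.5.** *Suppose that $A$ is $c$-covering, as every concentrating matrix is for some $c$. Fix the weights $(\omega_i)_{i\in I}$ and $\delta\in\,]0,1]$. There is a constant $C$, depending only on $c$, $\delta$, and $\omega$, with the following property.*

*For every $N\ge1$ and every sequence $(\lambda_n)_{n\ge0}$ in $[\delta,2]$, there exist a Euclidean space of dimension $O(N/c)$, polyhedra $(S_i)_{i\in I}$ of which only two are distinct, with $S\ne\varnothing$, and a point $x_0\notin S$ such that the orbit of (2) satisfies:*

(i) *The family $(S_i)_{i\in I}$ is $C\sqrt N$-regular.*

(ii) *For every $x\in\operatorname{conv}\{x_0,\dots,x_N\}$,*

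$$d_S(x)>\frac{d_S(x_0)}2\qquad\text{and}\qquad\Delta(x)>\frac{d_S(x_0)}{2C\sqrt N}.$$

(iii) *For every $n<N$, $L(\overline x_n)\le C$ and $\|x_{n+1}-\overline x_n\|\ge\delta\,d_S(x_0)/(7\sqrt N)$.*

*Proof.* Split $I$ into two nonempty parts $I_\pm$ with total weights $\omega_\pm$. Set $K=6/(\sigma\omega)$ and $K_\pm=K\omega_\pm\ge6/\sigma$. For $0\le l\le N$, let $\mu_l^\pm$ be the larger root of

$$\mu+\|g_l\|^2/\mu=K_\pm.\tag{17}$$

Then $\mu_l^\pm\ge K_\pm/2\ge4$, and therefore $K_\pm-1\le\mu_l^\pm\le K_\pm$. In $\mathcal H=E\times\mathbb R$, define

$$S_\pm=\big\{(y,v)\mid\ell_l(y)\le\pm\mu_l^\pm v\ \text{ for }0\le l\le N\big\},$$

and let $S_i=S_\pm$ for $i\in I_\pm$. We identify $E$ with $E\times\{0\}$.

Fix $k\ge1$ and a sign, and write $\mu_l=\mu_l^\pm$. By (17), the projection of $(y_k,0)$ onto the half-space of index $k$ is

$$\Big(y_k-\frac{h_k}{K_\pm\mu_k}g_k,\ \pm\frac{h_k}{K_\pm}\Big),\tag{18}$$

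at squared distance $h_k^2/(K_\pm\mu_k)$. Using (17) again, the value of $\ell_l(y)\mp\mu_lv$ at this point is

$$\ell_l(y_k)-h_k+\frac{h_k}{K_\pm}\Big[\mu_k-\mu_l+\frac{\langle g_k\mid g_k-g_l\rangle}{\mu_k}\Big].\tag{19}$$

The bracket is at most 3. In case (i) of Lemma 3.4, (19) is thus at most $-\sigma+6/K_\pm\le0$. In case (ii), the bracket equals $\|g_k-g_l\|^2/(2\mu_k)$, and (19) is again nonpositive. Hence (18) belongs to $S_\pm$, and so it is the projection of $(y_k,0)$ onto $S_\pm$.

Set $W=(1/\mu_k^++1/\mu_k^-)/K\ge K^{-2}$. Since $\omega_\pm/K_\pm=1/K$, the last coordinates in (18) cancel in the weighted mean, and

$$\sum_{i\in I}\omega_iP_iy_k-y_k=-Wh_kg_k,\qquad\sum_{i\in I}\omega_i\|P_iy_k-y_k\|^2=Wh_k^2.$$

Consequently, $L(y_k)=1/(W\|g_k\|^2)\le K^2$ and $Ty_k=y_k-h_kg_k/\|g_k\|^2$. By (15), the points $x_0,\dots,x_N$ of Section 3.2 are the iterates of (2). We take $C=K^2$.

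(i): Let $x=(y,v)\in\mathcal H$. The normal vectors of the constraints have norm $(K_\pm\mu_l^\pm)^{1/2}\le K$. Hence $\ell_l(y)\mp\mu_l^\pm v\le K\Delta(x)$. By (16), decreasing $u$ by $K\Delta(x)/\theta$ leads to a point in $S$. Thus $S\ne\varnothing$ and $d_S\le5K\sqrt N\,\Delta\le C\sqrt N\,\Delta$.

(ii): On $S$ we have $\ell_0(y)\le\min\{\mu_0^+v,-\mu_0^-v\}\le0$, so that $\theta u\le1/4$. On the convex hull of the iterates, $\theta u\ge0.9$, and therefore $d_S\ge0.65/\theta$. On the other hand, (16) gives $d_S(x_0)\le1.1/\theta$. This proves the first inequality, and the second follows from (i).

(iii): The bound on $L$ was obtained above. By step (d) and Lemma 3.2(ii), $\|x_{n+1}-\overline x_n\|\ge0.87\,\delta$, whereas $d_S(x_0)\le5.5\sqrt N$. ∎

Assertions (ii) and (iii) quantify the zig-zag. The lengths of the $N$ steps add up to at least $\delta\sqrt N\,d_S(x_0)/7$, and yet the distance to $S$ is not halved.

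## 4. APPLICATIONS

### 4.1. Worst-case complexity of mean extrapolated projections

**COROLLARY 4.1.** *Fix the weights $(\omega_i)_{i\in I}$, a concentrating matrix $A$, and a sequence $(\lambda_n)_{n\ge0}$ in $[\delta,2-\delta]$, where $\delta\in\,]0,1]$. Let $c$ and $C$ be as in Lemma 2.2 and Theorem 3.5. Suprema below range over all Hilbert spaces, all families with $S\ne\varnothing$, and all $x_0\notin S$.*

(i) *For every $N\ge1$,*

$$\frac1{2C\sqrt N}\le\sup\ \min_{0\le n<N}\frac{\Delta(\overline x_n)}{d_S(x_0)}\le\frac1{\delta\sqrt{c\omega N}}.$$

(ii) *For every $\kappa\ge1$, with the supremum restricted to $\kappa$-regular families,*

$$\frac{\kappa^2}{C^2}\le\sup\ \min\Big\{n\ \Big|\ d_S(x_n)\le\frac{d_S(x_0)}2\Big\}\le\Big\lceil\frac{4\kappa^2}{c\,\omega\,\delta^2}\Big\rceil.$$

*Proof.* The lower bounds follow from Theorem 3.5. For (ii), take $N=\lfloor\kappa^2/C^2\rfloor$, the case $N=0$ being trivial.

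For the upper bounds we use the usual Fejér estimate. Let $z\in S$. From $\langle P_ix-x\mid z-x\rangle\ge\|P_ix-x\|^2$ and $L\ge1$, we get

$$\langle Tx-x\mid z-x\rangle\ge L(x)\sum_{i\in I}\omega_i\|P_ix-x\|^2=\|Tx-x\|^2\ge\omega\Delta(x)^2.$$

Hence

$$\|x_{n+1}-z\|^2\le\|\overline x_n-z\|^2-\delta^2\omega\Delta(\overline x_n)^2.\tag{20}$$

Let $z$ be the projection of $x_0$ onto $S$. By convexity, Lemma 2.3 applies to $\xi_n=\|x_n-z\|^2$ and gives

$$\sum_{n<N}\Delta(\overline x_n)^2\le\frac{d_S(x_0)^2}{c\,\omega\,\delta^2}.$$

This proves (i). For a $\kappa$-regular family, (20) also gives $d_S(x_{n+1})\le d_S(\overline x_n)\le\kappa\Delta(\overline x_n)$, and (ii) follows. ∎

**REMARK 4.2.** In Section 3.2, row $k-1$ of $A$ is not needed before step $k$, and $Ty_k$ is determined before $\lambda_{k-1}$ is used. Theorem 3.5 therefore remains valid when a deterministic rule selects the rows and the relaxations from the points $x_j$ and $T\overline x_j$ already computed. The rule must produce, on all inputs, a $c$-covering matrix and relaxations in $[\delta,2]$, with $c$ and $\delta$ fixed.

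For instance, it suffices that the rows satisfy $\alpha_{n,n}\ge\alpha>0$ and $\alpha_{n,j}=0$ for $j<n-m$. The chain started at $N\ge k$ must then visit $\{k,\dots,k+m\}$, and from there it reaches $k$ with probability at least $c=\alpha^m$.

### 4.2. Mean Polyak iterations

**COROLLARY 4.3.** *Let $A$ be concentrating and let $\delta\in\,]0,1]$. There is $c'>0$ with the following property. For every $N\ge1$ and every sequence $(\gamma_n)_{n\ge0}$ in $[2\delta,4]$, there exist a convex function $\Phi$ on a Euclidean space, with 1-Lipschitz gradient and minimum 0 attained on a set $S$, and a point $x_0\notin S$, such that the iterates*

$$x_{n+1}=\overline x_n-\gamma_n\frac{\Phi(\overline x_n)}{\|\nabla\Phi(\overline x_n)\|^2}\nabla\Phi(\overline x_n)\tag{21}$$

*satisfy $\Phi\ge c'd_S(x_0)^2/N$ on $\operatorname{conv}\{x_0,\dots,x_N\}$.*

*Proof.* Apply Theorem 3.5 with two equal weights and $\lambda_n=\gamma_n/2$, and define $\Phi$ by (3). Then $\nabla\Phi=\mathrm{Id}-\sum_{i\in I}\omega_iP_i$ is nonexpansive, (21) coincides with (2), and $\Phi\ge\Delta^2/4$. Take $c'=1/(16C^2)$. ∎

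This extends the $1/N$ lower bound of [10, Thm. 3.2] from the identity matrix and a constant scaling to all concentrating matrices and to variable scalings bounded away from 0. The price is a larger dimension and a smaller constant.

**REMARK 4.4.** The instances depend on the horizon and on the parameters, and $C$ is very large. The results determine orders of worst-case complexity, and they leave room for gains by constant factors or on particular problems such as Example 1.1. The convergence theorem of [6] also allows the weights $\omega_i$ to vary with $n$. That case is not covered here, since the cancellation of the last coordinates in (18) uses fixed weights.
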